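# Multi-Index Transportation Problems without Nested Structure: The Size of the Smallest Flow Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-index transportation problems with 2-nested constraints reduce to mincost flow problems of linear size. For every fixed constraint structure that is not 2-nested, we determine how large a network the integer problem needs. We assume that each index takes $n$ values, the bounds are polynomial in $n$, the network does not depend on the objective, and the solution is an affine function of the flow. The worst-case size is then $2^{\Theta(n^\tau)}$ or $2^{\Theta(n^\tau\log n)}$, and a simple formula gives the integer $\tau$ and tells which case occurs. No complexity hypothesis is used. Arbitrary algorithms are governed by a second explicit exponent $\rho\le\tau$: for polynomially bounded data, randomized time $2^{O(n^\rho\log n)}$ suffices, while time $2^{o(n^\rho)}$ is impossible under the randomized Exponential Time Hypothesis. There are structures with $\rho=1$ and $\tau$ arbitrarily large.

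## 1. INTRODUCTION

A multi-index transportation problem asks for a cheapest nonnegative array whose sums over prescribed groups of indices lie between given bounds. Such problems arise in resource allocation, and a natural way to solve them is to rewrite them as minimum cost (mincost) flow problems.

Afraimovich and Prilutskii [1] did this with a network of linear size whenever the set $M$ of summation groups is *2-nested*, that is, a union of two chains. Afraimovich [2] proved that, for three indices, no other $M$ admits a polynomial reduction of the same kind unless P = NP. In such a reduction the bounds are copied to arcs and every variable is read off one arc. He later showed that, within his reduction scheme, 2-nesting is necessary for any number of indices [3]. A different scheme, for problems with a decomposition structure, was given in [4].

The conclusion of [2] observes that, for three indices, raising the cost of the reduction from linear to polynomial gains nothing, and it asks for other concepts of reducibility. We therefore allow any affine rule for recovering the solution and ask how large the network must become before a given $M$ is reducible.

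Several known results bear on this question. Three-index problems are universal for linear and integer programming [5]. For exactly prescribed sums, integer feasibility obeys a dichotomy between P and NP-completeness [6]. Integer programs in standard form with $\nu$ rows and sparse 0/1 columns are solvable in time $2^{O(\nu)}$ times a polynomial [7], and tight conditional lower bounds are known for list edge coloring and for integer programs with few constraints [8, 9]. Lower bounds for extended formulations, such as [10, 11], apply in particular to networks. None of these works determines the size of the network, or the exponential running time, as a function of $M$.

The closest work in method is that of Fiorini and Pashkovich [12]. They proved exponential lower bounds for *uncapacitated* flow formulations of matching and traveling salesman polytopes. Our Lemma 1 builds on their argument, applying it to the residual graph of a capacitated network and combining it with an anticoncentration estimate.

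This paper determines, for every $M$ that is not 2-nested and for polynomial bounds, the logarithm of the worst-case network size of the integer problem up to a constant factor (Theorem 1). The matching upper bounds come from shortest-path networks. Thus, once 2-nesting fails, capacities improve the exponent by at most a constant factor, however large the 2-nested part of the problem is. Theorem 2 treats reductions that may also inspect the objective; it is conditional, and tight up to a factor $\log n$ in the exponent. Theorem 3 gives an unconditional lower bound for the continuous problem.

## 2. MULTI-INDEX TRANSPORTATION PROBLEMS

Let $N(s)=\{1,\dots,s\}$ and $M\subseteq 2^{N(s)}$ be fixed, and let every index range over $[n]=\{1,\dots,n\}$. It is convenient to describe a constraint by the indices that it fixes. Put
$$H=\{N(s)\setminus f \mid f\in M\}.$$
The members of $H$ are called *labels* and the elements of $[n]^s$ *cells*. For $g\subseteq N(s)$, a *$g$-slice* is the set of all cells with given values of the indices in $g$. With $x(S)=\sum_{z\in S}x_z$, the problem is
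$$a_S\le x(S)\le b_S\quad\text{for all } g\text{-slices } S,\ g\in H;\qquad x\ge0, \tag{1}$$
$$\sum_z c_zx_z\to\min. \tag{2}$$
The data are integers and $0\le a_S\le b_S$. As in [2], $W_Z(M)$ denotes the class of these problems with $x$ required to be integer.

Join two labels by an edge if neither contains the other. Connectedness and components of a family $K\subseteq H$ refer to the graph induced on $K$. By Dilworth's theorem, $K$ is 2-nested if and only if this graph has no triangle. The set $M$ is 2-nested if and only if $H$ is.

A member of $K$ outside a component $C$ is comparable with every member of $C$, and it cannot lie between two adjacent members. So it contains all of them or is contained in all of them. Hence the components are linearly ordered, and each label of a *lower* component is contained in each label of a *higher* one.

For nonempty $K$ put
$$I(K)=\bigcap_{g\in K}g,\qquad d(K)=\min_{g\in K}|g|-|I(K)|.$$
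Both quantities are unchanged when $K$ is replaced by its lowest component. A connected family has $d(K)\ge1$ exactly when it has at least two members.

## 3. THE REDUCIBILITY CONCEPT

A *network* is a directed graph with real lower and upper arc capacities. Its *size* is the number of nodes plus the number of arcs.

**Definition 1.** A network *represents* a nonempty polytope $P$ if $P$ is the image of its set of feasible circulations under an affine map. The least size of such a network is denoted by $\varphi(P)$.

A representation turns every linear objective on $P$ into a mincost flow problem on one and the same network. Unlike the "equal–edge" reducibility of [2], Definition 1 places no restriction on the capacities or on the construction time, and a variable may depend on many arcs. It does require the network to be independent of the objective, as the network of [1] is.

The value of $\varphi$ does not increase on passing to an affine image or to a nonempty face. Indeed, the preimage of a face is obtained by fixing some arcs at their capacities.

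Fix an integer $\mu\ge s+1$. Let $\Phi(M,n)$ be the largest value of $\varphi(P)$, where $P$ is the convex hull of the integer solutions of a system (1) with all bounds at most $n^\mu$. For 2-nested $M$, the construction of [1] gives $\Phi(M,n)=O(n^s)$. Below, $n$ is sufficiently large, and constants may depend on $s$, $M$ and $\mu$.

The lower bounds are obtained by placing auxiliary systems inside (1). A *pattern of order $n$* is a set $Z\subseteq[n]^s$ together with a list of slices that cover $Z$, have labels in $H$, and are provided with bounds. Its *solutions* are the nonnegative integer arrays that vanish outside $Z$ and satisfy the listed bounds.

A pattern is completed to a system (1) by giving every unlisted slice the bounds $0$ and $U$, where $U$ is the sum of the listed upper bounds. Negative lower bounds are replaced by zero. The convex hull of the solutions of the pattern is then the face of the integer hull on which $x$ vanishes outside $Z$. The same holds for real solutions and the polytope (1).

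A *signed system* has nonnegative integer variables $y_j$ and rows
$$a_i\le\sum_j\sigma_{ij}y_j\le b_i,\qquad \sigma_{ij}\in\{0,\pm1\},$$
with no zero row or column. Some variables are designated as *ports*. The column of a port has a single nonzero entry, equal to $+1$, and no row contains two ports. Every other variable has an upper bound $u_j$. In a *network system*, each non-port column has exactly two nonzero entries, $+1$ and $-1$. Its rows are then nodes, and each non-port variable is an arc directed toward the row with $+1$.

**Definition 2.** Let $g,g'$ be incomparable labels. A *$(g,g')$-model* of a signed system, with *base* $I\subseteq N(s)$, is a pattern whose solution set is the image of that of the system under an injective affine map, and which has the following properties.

(a) Each port is the value of a cell. This cell lies in exactly one listed slice, which has label $g$ and contains no other port cell. No other cell of $Z$ agrees with it on $g'$.

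(b) All cells of $Z$ agree on $I$, and $I$ is a proper subset of every listed label.

(c) If every non-port column has exactly one entry $-1$, then on all solutions $x(Z)$ equals a constant plus the sum of the ports.

## 4. BOUNDS ON THE SIZE AND TIME OF REDUCTIONS

We begin with a polytope that needs a large network. Let $\Gamma$ be a $D$-regular bipartite multigraph with $m$ vertices on each side. Introduce a bit $\xi_e$ for each edge $e$ and a bit $\eta_{v,e}$ for each end $v$ of $e$. Let $B(\Gamma)$ be the set of 0/1 vectors satisfying
$$\sum_{e\ni v}\xi_e=\sum_{e\ni v}\eta_{v,e}\quad\text{for every vertex }v. \tag{3}$$
Let $\Pi(\Gamma)$ be the convex hull of the origin and $\{1\}\times B(\Gamma)$.

**Lemma 1.** *There is an absolute constant $D_0$ such that, if $D\ge D_0$ and the second largest adjacency eigenvalue of $\Gamma$ is at most $0.9D$, then $\varphi(\Pi(\Gamma))\ge D^{m/300}-1$.*

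The next three lemmas place signed systems in arrays of small order.

**Lemma 2.** *Let $Z$ be a finite set of $s$-tuples of symbols that agree on $I$, and let $K$ be a family of labels properly containing $I$. For $h\in K$, suppose that $Z$ has at most $N_h$ distinct projections on $h$, and that each symbol in a position of $h\setminus I$ occurs there in at most $\Delta_h$ of them. If*
$$\sum_{h\in K}\Delta_h\left(N_hn^{-|h\setminus I|}+s\Delta_h/n\right)\le\frac1{8s},$$
*then the symbols in each position can be mapped to $[n]$ so that distinct projections on each $h\in K$ remain distinct. Such maps can be found in expected polynomial time.*

**Lemma 3.** *Let $K\subseteq H$ be connected, let $g,g'\in K$ be incomparable, and let $\Delta$ be fixed. There is $\varepsilon>0$ with the following property. Consider a signed system with at most $\varepsilon n^{d(K)}$ rows, at most $\Delta$ nonzero entries per row, and at most three per column. If it is a network system, or if $K$ is not 2-nested, then it has a $(g,g')$-model of order $n$ with base $I(K)$. The model can be found in expected polynomial time, and its affine map is also a bijection between the real solutions.*

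**Lemma 4.** *Let $g,g'$ be incomparable labels with $|g|\le|g'|$, and put $I=g\cap g'$ and $d=|g\setminus I|$. Suppose that some label $h\supseteq I$ has $|h|>|g|$. There is $\varepsilon>0$ such that a network system with one port has a $(g,g')$-model of order $n$ with base $I$ whenever*

*—its underlying graph is simple and bipartite, with at most $\varepsilon n^d$ nodes and all degrees at most $n^{1/3}$;*

*—the row of the port and all rows that are not equations lie on the same side.*

Three incomparable labels, wherever they lie in $H$, allow a port to be restricted to two values.

**Lemma 5.** *Suppose that $H$ is not 2-nested. Let $K\subseteq H$ be connected, let $g,g'\in K$, and let a network system have a $(g,g')$-model of order $n$ with base $I(K)$. Let $q$ be a power of two, $2\le q\le n^s$. Assume that the system has only one port, or that $g$ is contained in each of three pairwise incomparable labels. Then there is a pattern of order $2n$ whose solutions map affinely onto those solutions of the system in which every port equals $0$ or $q$.*

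**Definition 3.** Let $M$ be not 2-nested. For each cardinality $r$ that occurs in $H$, put
$$H_r=\{g\in H\mid |g|\ge r\},\qquad d_r=d(H_r)=r-|I(H_r)|,$$
and define
$$\tau=\max_r d_r,\qquad \rho=\max\{d_r\mid H_r\text{ is not 2-nested}\}.$$
The set $M$ is *flat* if $d_r=\tau$ holds only for the largest cardinality $r$.

We have $1\le\rho\le\tau\le s-1$. For the first inequality, take for $r$ the least cardinality in a triangle.

**Theorem 1.** *Let $M$ be not 2-nested. Then*
$$\Phi(M,n)=\begin{cases}2^{\Theta(n^\tau)}&\text{if } M \text{ is flat},\\ 2^{\Theta(n^\tau\log n)}&\text{otherwise}.\end{cases}$$
*The upper bounds are attained by sending one unit of flow through an acyclic graph.*

**Corollary.** *Let $s=3$ and let $M$ be not 2-nested. Then $\rho=\tau$, and the following cases are exhaustive.*

| Condition on $M$ | $\Phi(M,n)$ |
|---|---|
| Every member has at least two elements | $2^{\Theta(n)}$ |
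| Some member has at most one element, but not all of $\{1\},\{2\},\{3\}$ are members | $2^{\Theta(n\log n)}$ |
| $\{1\},\{2\},\{3\}\in M$ and $\varnothing\notin M$ | $2^{\Theta(n^2)}$ |
| $\{1\},\{2\},\{3\},\varnothing\in M$ | $2^{\Theta(n^2\log n)}$ |

A reduction that sees the objective may simply solve the problem, so its cost is a question about algorithms. The *randomized Exponential Time Hypothesis* states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $N$ variables in time $O(2^{\delta N})$; see [13].

**Theorem 2.** *Let $M$ be not 2-nested. The problems of $W_Z(M)$ whose bounds and costs are at most $n^\mu$ in absolute value can be solved by a bounded-error randomized algorithm in time $2^{O(n^\rho\log n)}$. Under the randomized Exponential Time Hypothesis they cannot be solved in time $2^{o(n^\rho)}$, even with costs $0$ and $1$.*

Under the same hypothesis, therefore, no $t_1|t_2|t_3$ reduction in the sense of [2, Definition 1] takes $W_Z(M)$ to mincost flow with $t_1+t_2+t_3=2^{o(n^\rho)}$.

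**Theorem 3.** *If $K\subseteq H$ is connected and not 2-nested, then the polytope $P$ of real solutions of some system (1) has $\varphi(P)\ge2^{\Omega(n^{d(K)})}$. In particular, the bound $2^{\Omega(n)}$ holds for every $M$ that is not 2-nested.*

## 5. EXAMPLES

**Example 1.** Let $s=3$ and $M=\{\{1\},\{2\},\{3\}\}$, the planar problem. Then $\Phi=2^{\Theta(n^2)}$. Adding $\varnothing$ to $M$, that is, bounding the individual variables, raises this to $2^{\Theta(n^2\log n)}$. By [2, Lemma 3], the same operation is harmless for polynomial reducibility.

**Example 2.** Let $s=4$ and $M=\{\{1\},\{2\},\{3\},\{4\},\varnothing\}$, as in [2, Example 4]. Here $d_3=3$ and $d_4=0$. So $\rho=\tau=3$, the set $M$ is not flat, and $\Phi=2^{\Theta(n^3\log n)}$.

**Example 3.** Let $s=2p+1$, $p\ge2$, and let the labels be $\{1,\dots,p\}$, $\{p+1,\dots,2p\}$ and $\{2p+1\}$. Without the $n$ constraints of the last label, the problem has a network of linear size. With them, $\tau=p$ and $\Phi=2^{\Theta(n^p)}$. Yet $\rho=1$, so for polynomially bounded data the problem is solvable in randomized time $2^{O(n\log n)}$.

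## 6. CONCLUSION

For integer problems with polynomial bounds, Theorem 1 determines how far the reduction of [1, 2] can be extended by enlarging the network and allowing affine recovery of the solution. Outside the 2-nested class, the worst-case size is always of the form $2^{\Theta(n^\tau)}$ or $2^{\Theta(n^\tau\log n)}$. Theorem 2 shows that this size can greatly exceed the time needed to solve the problem by other means.

Two questions are not settled here. The first is for which $M$ the factor $\log n$ in Theorem 2 is necessary. The second is the exact order of the network size for the continuous problem, for which only a lower bound has been proved.

## APPENDIX

**Proof of Lemma 1.** Denote the first coordinate by $x_0$ and the bits by $x_j$, where $j$ is an edge $e$ or a pair $(v,e)$. Let a network of size $N$ represent $\Pi(\Gamma)$ by a map $\pi$.

*Cycles.* Choose a circulation $y^\circ$ with $\pi(y^\circ)=0$ and form its residual digraph. Assign to each residual arc the change of $\pi$ caused by a unit change of flow along it. Every directed cycle is a feasible direction at $y^\circ$, so the sum of the vectors on its arcs lies in the cone spanned by $\Pi(\Gamma)$.

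For $x\in B(\Gamma)$, choose a circulation $y$ with $\pi(y)=(1,x)$ and decompose $y-y^\circ$ into residual cycles. Since $(1,x)$ spans an extreme ray of the cone, one of these cycles, $\gamma_x$, has sum $\lambda(1,x)$ with $\lambda>0$.

*Weights.* This step and the next adapt [12, Lemmas 2 and 4, Theorem 6]. The forms $x_j$ and $x_0-x_j$ define arc weights with nonnegative sums on all directed cycles. Adding potential differences, we obtain nonnegative arc weights $\omega_j^1$ and $\omega_j^0$ with the same cycle sums. Put $\theta_j=\omega_j^0+\omega_j^1$. The weight $\omega_j^{1-x_j}$ has sum zero on $\gamma_x$ and hence vanishes there. Therefore
$$\theta_j(\gamma_x)>0,\qquad \omega_j^1=x_j\theta_j\ \text{ on every arc of }\gamma_x. \tag{A.1}$$
The weights $\theta_j-\theta_{j'}$ and $\ell_v=\sum_{e\ni v}(\omega^1_e-\omega^1_{v,e})$ have sum zero on every closed walk. Consequently, their sums along a segment of any cycle $\gamma_x$ depend only on the end nodes of the segment.

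*Counting.* Say that an arc or segment *touches* an edge $e$ if it has positive weight $\theta_e$. The cycle $\gamma_x$ touches all $Dm$ edges. If one of its arcs touches at least a third of them, assign $x$ to that arc. Otherwise some segment touches between one third and two thirds of them, and we assign $x$ to the ordered pair of its end nodes.

Choose $x$ at random as follows. The $\xi_e$ are independent fair bits. For each $v$, take an independent uniform permutation $\psi_v$ of the edges at $v$ and set $\eta_{v,\psi_v(e)}=\xi_e$. By (A.1), an arc of $\gamma_x$ determines $\xi_e$ for every edge that it touches. So $x$ is assigned to a given arc with probability at most $2^{-Dm/3}$.

Now fix a pair of nodes. The vector of sums $\theta_j$ is the same for all segments used with this pair, because the differences of its entries are determined and its least entry is zero. By (A.1), all $x$ assigned to the pair satisfy the same equations
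$$\sum_{e\ni v}\left(\theta_e-\theta_{v,\psi_v(e)}\right)\xi_e=\ell_v, \tag{A.2}$$
where $\theta_j$ and $\ell_v$ now denote the sums along the segment.

Let $\chi$ be the indicator of the touched edges and $\alpha\in[1/3,2/3]$ its mean. Let $\alpha_v$ be its mean over the edges at $v$, and put $X=\sum_v\alpha_v(1-\alpha_v)$. The eigenvalue condition gives
$$0.1D\sum_v(\alpha_v-\alpha)^2\le\sum_{e=vw}(\alpha_v-\alpha_w)^2\le2\sum_v\sum_{e\ni v}(\chi_e-\alpha_v)^2=2DX.$$
Also $X+\sum_v(\alpha_v-\alpha)^2=2m\alpha(1-\alpha)\ge4m/9$. Hence $X\ge4m/189>m/50$, and one side of $\Gamma$ contributes at least $m/100$ to $X$. Each term is at most $1/4$, so this side has at least $m/50$ vertices with $\alpha_v(1-\alpha_v)\ge1/200$.

Take such a vertex $v$, and let $\beta$ be the fraction of positive numbers among the $\theta_{v,e}$. Let $Y$ count the edges $e\ni v$ for which exactly one of $\theta_e$ and $\theta_{v,\psi_v(e)}$ is zero. Then
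$$\mathbb E Y=D\big(\alpha_v(1-\beta)+\beta(1-\alpha_v)\big)\ge D/200.$$
Moreover $\operatorname{Var}Y\le D$, since $Y$ is a constant minus twice a hypergeometric variable. By Chebyshev's inequality, $Y<D/400$ has probability at most $160000/D$.

Given $\psi_v$, equation (A.2) has at least $Y$ nonzero coefficients. By the Erdős–Littlewood–Offord inequality [14], it holds with probability at most $Y^{-1/2}$. Its total probability is thus at most $160000/D+20/\sqrt D$, which is at most $D^{-1/3}$ for $D\ge D_0$.

These events are independent for vertices on one side. So $x$ is assigned to the given pair with probability at most $D^{-m/150}$. Summing over residual arcs and pairs of nodes,
$$1\le2N\,2^{-Dm/3}+N^2D^{-m/150}\le(N+1)^2D^{-m/150}.$$
The lemma is proved.

**Proof of Lemma 2.** Map each pair (position, symbol) independently and uniformly to $[n]$. For any two distinct projections on a label $h$, consider the event that their images coincide. It has probability $n^{-|h\setminus I|}$ if they differ throughout $h\setminus I$, and at most $1/n$ otherwise.

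For a given $h$, one random choice affects at most $\Delta_hN_h$ events of the first kind and $s\Delta_h^2$ of the second. An event depends on at most $2s$ choices, so the events sharing a choice with it have total probability at most $1/4$. The local lemma applies with weights equal to twice the probabilities, and its algorithmic form [15] gives the time bound. The lemma is proved.

**Proof of Lemma 3.** We first construct abstract cells and labelled constraints, and then give the cells coordinates.

*Constraints.* Create a cell $z_j$ for each variable. For each nonzero entry $\sigma_{ij}$ of a non-port column, choose a walk $h_1,\dots,h_k,h_{k+1}=g$ in $K$, with $k$ even if $\sigma_{ij}=1$ and odd otherwise. Create a chain of cells $z^0=z_j,z^1,\dots,z^k$ with constraints
$$x_{z^{p-1}}+x_{z^p}=u_j\quad\text{of label }h_p,\qquad p=1,\dots,k.$$
The last cell holds $y_j$ or $u_j-y_j$, according to the sign. Row $i$ becomes a constraint of label $g$ on the last cells of its chains and on its port cell, if any. Its bounds are shifted by $\sum_{j:\sigma_{ij}=-1}u_j$.

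The walks of one column are required to start at pairwise incomparable labels. For a network system, start at $g$ for $+1$, and start at $g'$ and step to $g$ for $-1$. If $K$ is not 2-nested, start at different members of a triangle, from which $g$ can be reached with either parity.

After such an initial part of bounded length, every walk repeats a fixed closed walk of even length through all of $K$. There is then a constant $L$, independent of the number of repetitions, such that any $L$ consecutive labels include all of $K$. Use a constant number of repetitions, large enough that every chain has at least $4L$ constraints.

The integer, and also the real, solutions of these constraints correspond affinely and bijectively to those of the system. The cells $z^1,\dots,z^k$ have a constant sum if $k$ is even, and a constant minus $y_j$ if $k$ is odd. This gives property (c). Note also that constraints sharing a cell have incomparable labels, and that no two cells belong to exactly the same constraints.

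*Coordinates.* Put $I=I(K)$ and consider the incidence graph of cells and constraints. For $l\notin I$, an *$l$-path* is a simple path on which every constraint has $l$ in its label. Such a path cannot contain $L$ consecutive constraints of a chain, so it contains fewer than $2L$ constraints in all. Every cycle contains a whole chain. Hence an $l$-path and an $l'$-path with the same ends coincide.

Give all cells the same coordinates on $I$. For $l\notin I$, let the $l$th coordinate of a cell be its class under connection by $l$-paths. These classes have bounded size.

The cells of a constraint $S$ with label $h$ agree on $h$. Suppose that a cell $z\notin S$ agrees with them on $h$. For each $l$ in the nonempty set $h\setminus I$ there is then an $l$-path from $S$ to $z$, and all these paths coincide. The second constraint on this path shares a cell with $S$ and has a label containing $h$, a contradiction. So every constraint is exactly the intersection of a slice with the set of cells. A port cell is alone in its class for each $l\in g'\setminus g$, which gives (a).

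Finally, apply Lemma 2 with $\Delta_h=O(1)$ and $N_h=O(\varepsilon n^{d(K)})$. Its condition holds for small $\varepsilon$. The resulting maps preserve the intersections with slices, and hence keep the cells distinct. The lemma is proved.

**Proof of Lemma 4.** For symbols $v,w$, let $[v,w]$ be the tuple with a fixed symbol on $I$, the symbol $v$ on $g\setminus I$, the symbol $w$ on $g'\setminus I$, and the pair $(v,w)$ elsewhere. A port in row $v$ is represented by $[v,*]$, where $*$ is a new symbol.

Suppose first that $|g'|>|g|$. For an arc $e$ from $v$ to $w$, use cells $[w,e]$ and $[v,e]$ holding $y_e$ and $u_e-y_e$. List the $g'$-slice of $e$ with both bounds $u_e$, and list the $g$-slices of the nodes with shifted row bounds. Properties (a)–(c) are immediate. Lemma 2 applies to $\{g,g'\}$, because $\Delta_g=\Delta_{g'}=1$, $N_g\le\varepsilon n^d$, $N_{g'}=O(n^{d+1/3})$ and $|g'\setminus I|\ge d+1$.

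Now let $|g'|=|g|$. For an arc $e$ joining a node $v$ on the side of the port to a node $w$ on the other side, use one cell $[v,w]$. It holds $y_e$ if $v$ is the head of $e$, and $u_e-y_e$ otherwise. The sum over the $g$-slice of $v$ is a constant plus the value of row $v$. The sum over the $g'$-slice of $w$ is a constant minus the value of row $w$. List these slices with the corresponding bounds.

The label $h$ is contained in neither $g$ nor $g'$, so the projection of $[v,w]$ on $h$ determines both $v$ and $w$. We may therefore impose the capacities by listing the $h$-slices of the arc cells. Properties (a) and (b) hold by construction. Property (c) holds because all rows $w$ are equations and their slices partition the arc cells.

Lemma 2 applies to $\{g,g',h\}$. Indeed, $\Delta_g=\Delta_{g'}=1$ and $N_g,N_{g'}\le\varepsilon n^d+1$, while $\Delta_h=O(n^{1/3})$, $N_h=O(n^{d+1/3})$ and $|h\setminus I|\ge d+1$. The lemma is proved.

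**Proof of Lemma 5.** Write $q=2^k$. The *switch* is the following signed system, with port $t$ and upper bounds $p_i,p_i'\le2^i$:
$$-1\le-p_0\le0;\qquad p_i-p_i'=0,\quad p_i+p'_i-p_{i+1}=0\quad(0\le i<k);\qquad p_k+t=q.$$
Repeated doubling is used in a similar way in [5]. The switch has two integer solutions, with $t=0$ and $t=q$. It has $O(\log n)$ rows and at most three nonzero entries in each row and column, and every non-port column has exactly one $-1$. By Lemma 3 it has a model over any connected family that contains a triangle. We attach this model by one of two operations.

*Substitution.* Let an outer model have ports in slices of label $h$. Let an inner model have base $I\supseteq h$, one port $t$, and total $x(Z)=\kappa+t$. Replace each port cell $z$ of the outer model by a copy of the inner one. The copy takes the coordinates of $z$ on $I$, and its own coordinates increased by $n$ outside $I$.

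A listed outer slice that meets the copy must have its label inside $I$, so it contains $z$. It is therefore the $h$-slice of $z$, and it contains the whole copy. A listed slice of the copy fixes some value greater than $n$, so it contains no outer cell. It also fixes the values of $z$ on $h$, so it meets no other copy. After $\kappa$ is added to both bounds of the $h$-slice of $z$, the port of the copy plays exactly the role of $x_z$.

*Gluing.* Take a $(g,g')$-model with port cell $z$ and a $(g',g)$-model with port cell $z'$. In each position $l$ of the second model, rename $z'_l$ as $z_l$ and increase all other values by $n$. The two port cells now coincide. If a listed slice of one model contains a cell of the other, then this cell agrees with $z$ on the label of the slice. Property (a), applied to both models, shows that the cell is $z$. So the union of the models identifies the two ports and imposes nothing else.

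If $g$ is contained in all members of a triangle, model the switch over this triangle and substitute it for every port.

Otherwise the system has one port. Let $C$ be a component of $H$ that contains a triangle; it is not higher than the component containing $K$. If $C\supseteq K$, glue the given model to a $(g',g)$-model of the switch over $C$. If $C$ is lower, all its labels lie in $I(K)$. In that case model the switch over $C$ and substitute the given model for the port of the switch, using property (c). The lemma is proved.

**Proof of Theorem 1.** *Upper bound in general.* The sets $I_r=I(H_r)$ increase with $r$. Order the cells lexicographically so that every $I_r$-slice, for every $r$, is an interval. A slice whose label has cardinality $r$ lies in one $I_r$-slice, and each $I_r$-slice contains $n^{d_r}$ slices of that label.

Assign values from $\{0,\dots,n^\mu\}$ to the cells in this order. For each $r$, store the partial sums of the slices with labels of cardinality $r$ in the current $I_r$-slice. When this $I_r$-slice ends, check the bounds and reset the sums. Discard any state in which a sum exceeds $n^\mu$.

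At most $\nu=|H|n^\tau$ sums are stored. The states and transitions thus form an acyclic graph of size $2^{O(n^\tau\log n)}$, whose paths from the initial to the final state correspond to the integer solutions. Add a return arc with both capacities equal to one. The circulations are then the convex combinations of these paths, and $x$ is a linear function of the flow.

*Upper bound for flat $M$.* Let $r$ be the largest cardinality, and call the $I_r$-slices *blocks*. A block meets at most $\nu$ slices with labels in $H$. We use the support argument of Eisenbrand and Shmonin [16].

Let $x$ be a vertex of the integer hull with $p$ nonzero cells in some block. Suppose that two distinct subsets $A,A'$ of these cells meet each slice in equally many cells. Then $x\pm(\mathbf 1_A-\mathbf 1_{A'})$ are both integer solutions, which is impossible. Hence
$$2^p\le\binom{|H|p+\nu}{\nu}\le\big(e(1+|H|p/\nu)\big)^\nu,$$
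and $p\le C\nu$ for a constant $C$.

Process each block in $\lfloor\log_2n^\mu\rfloor+1$ passes. Each pass chooses one binary digit of every cell, starting with the least significant. For a slice whose label has cardinality $r$, store a counter equal to the carry plus the number of ones chosen in the current pass. Store also the results of comparing the digits of its sum found so far with those of its two bounds. At the end of a pass, the counter yields the next digit and the next carry. At the end of the block, require zero carries and successful comparisons.

Keep only the states in which the counters total at most $2|H|C\nu$. Every vertex $x$ survives, since a pass adds at most $|H|C\nu$ to the total and the counters are then halved. There are $2^{O(\nu)}$ possibilities for the counters and comparisons. The sums for smaller labels are stored as before; by flatness they have $2^{O(n^{\tau-1}\log n)}$ possible values. Every path gives an integer solution and every vertex is given by a path, so $\Phi=2^{O(n^\tau)}$.

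*A network system for $\Pi(\Gamma)$.* Let $m$ be a power of four, let $D$ be a power of two, and let $L,R$ be the sides of $\Gamma$. Take a complete binary tree with leaf set $L$, directed away from the root, and put a port $t$ at the root. The capacity of a tree arc is $D$ times the number of leaves below it.

Add the nodes of $R$, a node $v'$ for each $v\in L\cup R$, and a node $b''$ for each $b\in R$. For each edge $e=ab$ with $a\in L$, add unit arcs $a\to b$, $a\to b'$ and $b\to a'$, with flows $\xi_e$, $\zeta_{a,e}$ and $\zeta_{b,e}$. Add arcs $b'\to b''$ of capacity $D$. Flow is conserved everywhere except at the nodes $a'$ and $b''$, whose inflow may be any number in $[0,D]$. Call this system $\mathcal N(\Gamma)$.

If $t=0$, all flows vanish. If $t=Dm$, every leaf receives $D$ units. Hence the linear map that keeps $\xi$ and sets
$$x_0=t/(Dm),\qquad\eta_{a,e}=x_0-\zeta_{a,e},\qquad\eta_{b,e}=\zeta_{b,e}$$
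takes the solutions with $t\in\{0,Dm\}$ onto the vertices of $\Pi(\Gamma)$.

The underlying graph of $\mathcal N(\Gamma)$ has fewer than $6m$ nodes and degrees at most $2D+1$. It is bipartite, with the root and all $a'$ and $b''$ on one side, and it is simple if $\Gamma$ is simple.

By [17], repeated 2-lifts of $K_{4,4}$ give simple 4-regular bipartite graphs with $2^j$ vertices per side, for all $j\ge2$, and second eigenvalue at most $2\sqrt3$. We obtain $\Gamma$ from such a graph in one of two ways. The first repeats every edge $k$ times. The second replaces every vertex by $k$ copies and every edge by $K_{k,k}$. Either way $D=4k$, and the second eigenvalue is at most $2\sqrt3k<0.9D$.

*Lower bound in general.* Choose $r$ with $d_r=\tau$. Let $K$ be the lowest component of $H_r$, and let $g\in K$ have cardinality $r$. Then $d(K)=\tau\ge1$, so $K$ contains a label incomparable with $g$.

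Use repeated edges, with a constant $D\ge D_0$ and with $m=\Theta(n^\tau)$ small enough for Lemma 3. Apply Lemmas 3 and 5 to $\mathcal N(\Gamma)$, with $q=Dm$. This gives a system (1) of order $2n$ such that a face of its integer hull maps affinely onto $\Pi(\Gamma)$. Lemma 1 yields the bound $2^{\Omega(n^\tau)}$.

*Lower bound when $M$ is not flat.* Now $r$ can be chosen so that some $h\in H_r$ has $|h|>|g|$. By Lemma 1, it suffices to obtain $\Pi(\Gamma)$ in the same manner with $m=\Theta(n^\tau)$ and $D=n^{\Omega(1)}$.

Suppose that $K$ is 2-nested. It has at most two inclusion-minimal members, and a unique one would be isolated. So it has exactly two, $g$ and $g'$, and $g\cap g'=I(K)\subseteq h$. Use the second construction of $\Gamma$, with $k=\Theta(n^{1/4})$ a power of two, and apply Lemma 4 followed by Lemma 5.

Suppose that $K$ is not 2-nested. Use repeated edges, with a power of two $k\in(n/2,n]$. In $\mathcal N(\Gamma)$, merge each group of $k$ parallel unit arcs into one arc $y$ of capacity $k$, and add a row $t_y-y=0$ with a new port $t_y$. Adjoin the switch for $q=Dm$, sharing the variable $t$, which becomes an ordinary variable with upper bound $Dm$. The resulting system has $O(m+\log n)$ rows, at most nine nonzero entries per row, and at most three per column. Take the model given by Lemma 3, with ports in $g$-slices.

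It remains to split each $t_y$ into $k$ bits. Replace its cell $z$ by cells $z^{(1)},\dots,z^{(k)}$ that agree with $z$ on $g$ and have all other coordinates in $(n,2n]$. Since $|h\setminus g|\ge|g\setminus h|+1$, the coordinates of $z^{(i)}$ on $h\setminus g$ can encode both $i$ and the coordinates of $z$ on $g\setminus h$. Each new cell is then alone in its $h$-slice, which we list with bounds $0$ and $1$.

A previously listed slice that meets a new cell has its label inside $g$, so it is the $g$-slice of the corresponding $z$. The new cells are thus arbitrary bits with sum $y$. They restore the parallel arcs, and the solutions again map onto the vertices of $\Pi(\Gamma)$.

In all these constructions, the sum $U$ of the listed upper bounds is at most a constant times the sum of the capacities and absolute row bounds of the signed systems used. Thus $U=O(Dm\log m)=O(n^s\log n)$, which is less than $n^\mu$. Replacing $n$ by $\lfloor n/2\rfloor$ gives patterns of order $n$. The theorem is proved.

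**Proof of Corollary.** The only triangles on three indices are the three pairs and the three singletons. If $H$ contains all pairs, then $\rho=\tau=d_2=2$, and $M$ is flat exactly when $N(3)\notin H$. Otherwise $H$ contains all singletons and at most two pairs. Then $\rho=\tau=d_1=1$, and $M$ is flat exactly when no label has more than one element. Taking complements gives the table. The corollary is proved.

**Proof of Theorem 2.** *Algorithm.* If no $H_r$ is 2-nested, then $\rho=\tau$, and it suffices to find a shortest path in the first graph constructed in the proof of Theorem 1.

Otherwise let $r$ be the least cardinality for which $H_r$ is 2-nested, and call the $I_r$-slices blocks. All smaller cardinalities $r'$ have $d_{r'}\le\rho$. So a block meets at most $|H|n^\rho$ slices with labels outside $H_r$.

Consider an integer filling of one block that satisfies the constraints of $H_r$. Its *profile* is the list of its contributions to the other slices, followed by its cost. There are $2^{O(n^\rho\log n)}$ candidate profiles. Once the attainable ones are known, the same dynamic program, now advancing one block at a time, solves the problem within the stated time.

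By the construction of [1], the fillings of a block correspond to the integer circulations of a network with polynomial size and capacities. The two chains of labels give an out-tree and an in-tree, and the cells are arcs between them. Read the entries of a profile as digits in a sufficiently large polynomial base, with the cost in the highest position. Attainability then asks for an integer circulation of a prescribed weight, where the arc weights have absolute value $2^{O(n^\rho\log n)}$.

Subtract the lower capacities and split all arcs into unit arcs. Assign a unit arc to its head if it carries flow and to its tail otherwise. The balance equation of a node prescribes how many arcs are assigned to it. Replacing each node by that many copies turns the question into one about a bipartite perfect matching of prescribed weight.

Such a matching can be found, if it exists, in randomized time polynomial in the size of the graph and the largest absolute weight [18]. A polynomial number of repetitions of each test makes the total error probability small.

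*Lower bound.* Consider formulas with $N$ variables, at most three literals per clause, and at most three occurrences of each variable. By the sparsification lemma [13] and the usual replacement of a variable by a cycle of copies, the hypothesis excludes time $2^{o(N)}$ for these formulas.

Choose $r$ such that $d_r=\rho$ and $H_r$ is not 2-nested. Let $K$ be the lowest component of $H_r$, so that $d(K)=\rho$. Take $n=\Theta(N^{1/\rho})$ with a sufficiently large constant.

If $K$ is not 2-nested, write the clauses as linear inequalities in 0/1 variables and apply Lemma 3.

If $K$ is 2-nested, then a triangle of $H_r$ lies in a higher component, so its members contain every label of $K$. Form a network system with a node for each literal, each variable and each clause. A literal node has a port and four outgoing unit arcs, and it conserves flow. One of these arcs goes to the node of its variable, whose inflow must equal one. The others go to the clauses containing the literal, whose inflows must lie in $[1,3]$, or to separate new nodes with inflow in $[0,1]$. This system has a solution with all ports in $\{0,4\}$ exactly when the formula is satisfiable. Apply Lemmas 3 and 5.

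In both cases we obtain, in expected polynomial time, a pattern of order at most $2n$ with $U=O(N)$ that is solvable exactly when the formula is satisfiable. Complete it to a system (1), and give cost zero to the cells of the pattern and cost one to all others. A solution of cost zero exists exactly when the formula is satisfiable. An algorithm with running time $2^{o(n^\rho)}$ would therefore contradict the hypothesis. The theorem is proved.

**Proof of Theorem 3.** Take $\Gamma$ with repeated edges, a constant $D\ge D_0$, and $m=\Theta(n^{d(K)})$ with a sufficiently small constant. For each bit $x_j$ introduce a variable $x_{0,j}$, and let all variables range over $[0,1]$. Impose equations (3), the rows $-1\le x_j-x_{0,j}\le0$, and equality of consecutive variables $x_{0,j}$. This signed system has $O(m)$ rows, boundedly many nonzero entries per row, and at most three per column.

The matrix of (3) is totally unimodular, since it is a bipartite incidence matrix with negated unit columns appended. Hence the real solutions of the system form a polytope affinely isomorphic to $\Pi(\Gamma)$. By Lemma 3 it is isomorphic to a face of a polytope (1), and Lemma 1 gives the bound. For the last assertion, take for $K$ any triangle. The theorem is proved.
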